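\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbf X}
\newcommand{\M}{\mathbf M}
\newcommand{\A}{\mathbf A}
\newcommand{\Q}{\mathbf Q}
\newcommand{\La}{\mathbf\Lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\m}{\mathfrak m}
\newcommand{\op}{{\rm op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}
\title[The optimal constant in matrix factorization]{The optimal constant in matrix factorization for time series with unknown noise covariance}
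\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low-rank factorization is a standard way to denoise a large collection of time series. When the noise is correlated in time, its worst-case error is known only up to a constant factor. In this paper, we determine the best possible constant when the covariance of the noise is unknown and arbitrary, and the rank is small compared to the dimensions. We prove an oracle inequality with leading constant one for an explicit estimator that uses no information on this covariance, and we prove a matching minimax lower bound. The optimal variance term can be strictly larger than the noise level times the number of parameters.
\end{abstract}
\maketitle

\section{Introduction}

The estimation of a low-rank matrix from noisy entries is one of the basic problems of high-dimensional statistics. Rank penalization and nuclear norm penalization both reach the minimax rate~\cite{BSW,KLT}, and the latter satisfies an oracle inequality with leading constant one~\cite{KLT}. For white noise, the constants have also been studied. Donoho and Gavish~\cite{DG} computed the minimax risk of soft thresholding, and showed that no estimator can beat, asymptotically, the noise variance times the number of parameters. For square matrices of fixed rank, optimal singular value shrinkage attains this value~\cite{GD}.

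When the rows of the matrix are time series, the noise is correlated and its covariance is rarely known. Suppose that we observe a $d\times T$ matrix $\X=\M+\e$, where $\M$ has rank $k$ and the rows of $\e$ are independent and sub-Gaussian with covariance $\Sigma$. Alquier and Marie~\cite[Theorem 3.2]{AM} proved that least squares over a set $\mathcal S$ of matrices of rank at most $k$ satisfies
\begin{equation}\label{AM}
\|\widehat\M_{\mathcal S}-\M\|_F^2\le\frac{1+\lambda}{1-\lambda}\min_{\A\in\mathcal S}\|\A-\M\|_F^2+\frac{C\|\Sigma\|_\op}{\lambda(1-\lambda)}\,k(d+T+t)
\end{equation}
with probability at least $1-2e^{-t}$. Here $\lambda\in\,]0,1[$, and $C$ is an unspecified constant that depends on the tails of the noise. The analysis was extended to missing entries in~\cite{AMR}. By the concentration inequality of~\cite{KL}, one can also replace $T\|\Sigma\|_\op$ by $\tr\Sigma$. None of these results identifies the constant.

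Exact asymptotic errors under correlated noise are available in more specific models. Some methods whiten the data, and require the covariance, an accurate estimate of it, or a second sample of pure noise~\cite{LR,GLR,ZM}. OptShrink~\cite{N}, ScreeNOT~\cite{DGR} and eOptShrink~\cite{SW} do not need the covariance. However, their theory assumes that the rank is fixed and that the signal is randomly oriented with respect to the noise; deterministic signals are left open in~\cite{SW}. Outliers and singular subspaces at growing rank are studied in~\cite{Sh}. Random orientation is hard to justify for time series, where a trend or a seasonal component is typically close to an eigenspace of $\Sigma$. Inequality~\eqref{AM} needs no such assumption, and our aim is to find its optimal form.

For $p,q\ge0$, put
\begin{equation}\label{defm}
\m(p,q)=\max\left\{p+q\ ;\ \sup_{\ell>0}\,(p+\ell)\left(1-\frac{(1-pq/\ell^2)_+^2}{1+q/\ell}\right)\right\}.
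\end{equation}
We construct an estimator $\widehat\M$ of rank at most $k$, computed from one singular value decomposition and without any knowledge of $\Sigma$. When $k/d$ is small, it satisfies
\[
\|\widehat\M-\M\|_F^2\le\min_{\rk\A\le k}\|\A-\M\|_F^2+(1+7\delta)\,k\,\m\big(d\|\Sigma\|_\op,\tr\Sigma\big)
\]
with exponentially high probability, where $\delta>0$ is as small as we wish. This holds for all $T$ and $\Sigma$, and for signals of any size and orientation. The noise has to satisfy a concentration property, which Gaussian processes and linear processes with bounded innovations do. We then prove that no estimator can improve on $\m$, and that least squares does not attain it. The following table gives the worst-case errors, in units of $\|\Sigma\|_\op kd$, as $k/d\to0$.

\bigskip
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $T=d/4$ & $T=d$ & $T=4d$\\
\hline
least squares & $\ge3.75$ & $\ge6$ & $\ge12$\\
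\hline
minimax value, reached by $\widehat\M$ as $\delta\to0$ & $\approx1.52$ & $1+4\sqrt6/9\approx2.09$ & $5$\\
\hline
number of parameters & $1.25$ & $2$ & $5$\\
\hline
\end{tabular}
\end{center}
\bigskip

The gap between the last two lines has a simple cause. A latent series can lie in a direction where the noise is weak. Part of the signal then looks like ordinary noise, so that a larger signal can remain undetected.

Section~\ref{setting} describes the model and the estimator. Section~\ref{oracle} contains the oracle inequalities, first without and then with a temporal structure such as periodicity or smoothness. Section~\ref{lower} gives the lower bounds. All the proofs are in Section~\ref{proofs}.

\section{Setting of the problem and notation}\label{setting}

We observe the real $d\times T$ matrix
\[
\X=\M+\e,
\]
where $\M$ is deterministic and the rows of $\e$ are i.i.d.\ and centered, with unknown covariance $\Sigma\neq0$. An integer $1\le k<d\wedge T$ is given. The model of~\cite{AM} assumes that $\M$ has rank $k$; our main theorem also allows a perturbation of small operator norm. As in~\cite{AM}, a temporal structure may be described by a known $\tau\times T$ matrix $\La$ of rank $\tau$, taken here to be real, such that $\M$ is close to a product $\A\La$.

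We write $\A^*$ for the transpose of $\A$, and $s_1(\A)\ge s_2(\A)\ge\cdots$ for its singular values, completed by zeros. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_\op$. The effective rank of $\Sigma$ is $\mathbf r(\Sigma)=\tr\Sigma/\|\Sigma\|_\op\le T$. The whitened noise is $Z=\e\Sigma^{-1/2}$, with the pseudo-inverse if $\Sigma$ is singular.

\subsection{Estimation by singular value shrinkage}

Let $\X=\sum_a\sqrt{x_a}\,u_av_a^*$ be a singular value decomposition, with $x_a=s_a(\X)^2$. Fix an accuracy $\delta\in\,]0,1]$ and put $\bar x=(1+\delta^2)x_{k+1}$. For $x>x_{k+1}$, let
\[
f(x)=\frac1{d-k}\sum_{j=k+1}^d\frac1{x-x_j}
\qquad\text{and}\qquad
\vartheta(x)=\frac{f(x)}{\sqrt x\,|f'(x)|}.
\]
The estimator is
\begin{equation}\label{estimator}
\widehat\M=\mathcal H(\X)=\sum_{a=1}^k\widehat\eta(x_a)\,u_av_a^*,
\end{equation}
where $\widehat\eta(x)=0$ for $x\le\bar x$ and
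\[
\widehat\eta(x)=\min\left\{\vartheta(x)\ ;\ \frac1{\vartheta(x)}\left(\frac1{f(x)}-\frac1{f(\bar x)}\right)\right\}\quad\text{for }x>\bar x.
\]
If $x_{k+1}=0$, we set $1/f(0)=0$, so that $\widehat\M=\X$.

The idea of computing a shrinker from the discarded singular values is due to Nadakuditi~\cite{N}, and $1/f(x_a)$ is a classical estimate of a population eigenvalue~\cite{BD}. The shrinker itself differs from OptShrink. Its first term is suited to a signal lying in the kernel of $\Sigma$, and its second term protects against all the other orientations.

\section{Oracle inequalities}\label{oracle}

We use two assumptions on the noise. The first one is that of~\cite{AM}.

\begin{assumption}\label{subg}
For every unit vector $y$ and every $j\ge1$, $(\E|\langle Z_{1,.},y\rangle|^j)^{1/j}\le K\sqrt j$.
\end{assumption}

\begin{assumption}\label{conc}
For every convex function $\varphi$ that is $1$-Lipschitz for $\|\cdot\|_F$, and every $t\ge0$,
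\[
\mathbb P(|\varphi(Z)-\E\varphi(Z)|\ge t)\le2e^{-t^2/K^2}.
\]
\end{assumption}

\noindent
Assumption~\ref{conc} is the stronger one. It holds with a constant $K$ free of $d$ and $T$ in the following cases:
\begin{enumerate}
\item Gaussian rows, with any covariance;
\item linear processes, in particular MA and AR processes, with bounded i.i.d.\ innovations, by Talagrand's inequality~\cite{T}, since $Z$ is the image of the standardized innovations by a linear contraction;
\item bounded $\phi$-mixing processes with $\sum_j\phi(j)^{1/2}<\infty$ and $\|\Sigma^{-1}\|_\op$ bounded, by Samson's inequality~\cite{Sa}.
\end{enumerate}

\subsection{The case $\La=\mathbf I_T$}

\begin{theorem}\label{main}
For every $\delta\in\,]0,1]$ and $K>0$, there is a constant $\mathfrak c=\mathfrak c(\delta,K)>0$ with the following property. Under Assumption~\ref{conc}, if
\[
k\le\mathfrak cd\qquad\text{and}\qquad s_{k+1}(\M)^2\le\mathfrak c\,(d\|\Sigma\|_\op+\tr\Sigma),
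\]
then
\[
\frac1{dT}\|\widehat\M-\M\|_F^2\le\min_{\rk\A\le k}\frac1{dT}\|\A-\M\|_F^2+(1+7\delta)\frac{k\,\m(d\|\Sigma\|_\op,\tr\Sigma)}{dT}
\]
with probability at least $1-e^{-\mathfrak c(d+\mathbf r(\Sigma))}$.
\end{theorem}

\noindent
The condition on $s_{k+1}(\M)$ is automatic in the model of~\cite{AM}. The variance term does not depend on $K$. The next result describes it more concretely.

\begin{proposition}\label{propm}
The function $\m$ is continuous, homogeneous of degree one and nondecreasing in each variable. Moreover:
\begin{enumerate}
\item $\m(p,q)\ge p+(q\vee\sqrt{pq})$;
\item $\m(p,q)=p+q$ if $q=0$ or $q\ge4p/3$;
\item $\m(1,1)=1+4\sqrt6/9$.
\end{enumerate}
\end{proposition}

\noindent
For example, if $\mathbf r(\Sigma)\ge4d/3$, the error per latent series is at most $(1+7\delta)(d\|\Sigma\|_\op+\tr\Sigma)$. The same estimator keeps the usual rate for all ranks and all confidence levels, under the weaker assumption.

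\begin{proposition}\label{crude}
If $\rk\M\le k$, then $\|\widehat\M-\M\|_F^2\le12k\|\e\|_\op^2$. In particular, under Assumption~\ref{subg}, for every $t\ge1$,
\[
\|\widehat\M-\M\|_F^2\le C_K\,k\big((d+t)\|\Sigma\|_\op+\tr\Sigma\big)
\]
with probability at least $1-e^{-t}$, where $C_K$ depends only on $K$.
\end{proposition}

\subsection{The general case}

Assume that $k<d\wedge\tau$. The matrix $\Q=(\La\La^*)^{-1/2}\La$ has orthonormal rows. Put
\[
\widehat\M_\La=\mathcal H(\X\Q^*)\Q\qquad\text{and}\qquad\Sigma_\La=\Q\Sigma\Q^*.
\]

\begin{corollary}\label{general}
Under Assumption~\ref{conc}, if $\rk\M\le k\le\mathfrak cd$, then
\[
\frac1{dT}\|\widehat\M_\La-\M\|_F^2\le\min_{\A}\frac1{dT}\|\A\La-\M\|_F^2+(1+7\delta)\frac{k\,\m(d\|\Sigma_\La\|_\op,\tr\Sigma_\La)}{dT}
\]
with probability at least $1-e^{-\mathfrak cd}$. Moreover, $\m(d\|\Sigma_\La\|_\op,\tr\Sigma_\La)\le\|\Sigma\|_\op\m(d,\tau)$.
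\end{corollary}

\noindent
Unlike Corollary 3.7 of~\cite{AM}, this needs no separate assumption on the transformed noise.

\subsection{Application: periodic time series}

Suppose that $\tau$ divides $T$ and that the rows of $\M$ are $\tau$-periodic. With $\La=(\mathbf I_\tau|\cdots|\mathbf I_\tau)$, the bias vanishes and Corollary~\ref{general} gives
\[
\frac1{dT}\|\widehat\M_\La-\M\|_F^2\le(1+7\delta)\|\Sigma\|_\op\frac{k\,\m(d,\tau)}{dT}.
\]
If the period is short compared to $d$, then $\m(d,\tau)\sim d$, and the bound is equivalent to $(1+7\delta)\|\Sigma\|_\op k/T$.

\subsection{Application: time series with smooth trend}

Let the rows of $\La$ be the first $\tau$ real trigonometric functions sampled on $\{1/T,\dots,1\}$. Suppose that $\min_\A\|\A\La-\M\|_F^2\le dTL\tau^{-2\beta}$, which is the usual approximation bound for smoothness $\beta$. Then Corollary~\ref{general} gives
\[
\frac1{dT}\|\widehat\M_\La-\M\|_F^2\le L\tau^{-2\beta}+(1+7\delta)\|\Sigma\|_\op\frac{k\,\m(d,\tau)}{dT}.
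\]
This is the tradeoff of~\cite{AM}, now with explicit constants.

\section{Lower bounds}\label{lower}

For $\sigma>0$ and an integer $r\le T$, let $\mathcal P$ be the set of models with Gaussian noise such that $\rk\M\le k$, $\|\Sigma\|_\op\le\sigma^2$ and $\tr\Sigma\le\sigma^2r$. For $r=T$, the only constraint on the covariance is on its operator norm, as in~\eqref{AM}.

\begin{theorem}\label{minimax}
Assume that $k/(d\wedge r)\to0$.
\begin{enumerate}
\item With the infimum taken over all estimators,
\[
\inf_{\widetilde\M}\sup_{\mathcal P}\E\|\widetilde\M-\M\|_F^2=(1+o(1))\,\sigma^2k\,\m(d,r).
\]
\item For fixed $\kappa>0$, no estimator satisfies $\|\widetilde\M-\M\|_F^2\le(1-\kappa)\sigma^2k\,\m(d,r)$ with probability tending to one uniformly on $\mathcal P$.
\item If $r/d$ has a limit in $]0,\infty[$, the maximal risk on $\mathcal P$ of least squares over the matrices of rank at most $k$ is at least $(1+o(1))\sigma^2k(2d+r+3\sqrt{dr})$.
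\end{enumerate}
\end{theorem}

\noindent
So the variance term of Theorem~\ref{main} is optimal. Multiplying a $d\times\tau$ model on the right by $\Q$ shows that the same is true in Corollary~\ref{general}, for every $\La$, when $k/(d\wedge\tau)\to0$.

\begin{remark}
The constant $\mathfrak c$ comes from a compactness argument and is not explicit. The rank, or an upper bound on it, must be known. Optimality is meant over all the covariances allowed in $\mathcal P$; we do not claim it over the smaller class of stationary ones.
\end{remark}

\section{Proofs}\label{proofs}

\subsection{Additional notations}

We work along a sequence of models that satisfy Assumption~\ref{conc} with a fixed $K$, and such that $k/d\to0$ and $s_{k+1}(\M)^2=o(d\|\Sigma\|_\op+\tr\Sigma)$. Put $N=d+\mathbf r(\Sigma)$. Since $\mathcal H$ commutes with scalings, we assume that $\|\Sigma\|_\op=1$, and we \emph{divide $\X$, $\M$ and $\e$ by $\sqrt N$}. The rows $\xi_1,\dots,\xi_d$ of $\e$, seen as column vectors, now have covariance $\Sigma/N$. Let
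\[
\Gamma=\E(\e^*\e)=(d/N)\Sigma,
\]
and let $\mu_N$ be the measure with mass $\gamma/d$ at each eigenvalue $\gamma$ of $\Gamma$, counted with multiplicity. After extracting a subsequence, $d/N\to p\in[0,1]$ and $\mu_N$ converges weakly to a measure $\mu$ on $[0,p]$ of mass $q=1-p$. We assume this throughout.

Let $\bar\gamma=\max(\{0\}\cup\operatorname{supp}\mu)$. For $w>\bar\gamma$, put
\[
z(w)=w+\int\frac{w\,\mu(d\gamma)}{w-\gamma},\qquad\text{so that}\qquad z'(w)=1-\int\frac{\gamma\,\mu(d\gamma)}{(w-\gamma)^2}.
\]
Let $w_+=\inf\{w>\bar\gamma:z'(w)>0\}$ and $w^\star=p+\sqrt{pq}\le3/2$. For $\ell>0$,
\begin{equation}\label{white}
z(p+\ell)\le(p+\ell)(1+q/\ell)\qquad\text{and}\qquad z'(p+\ell)\ge1-pq/\ell^2.
\end{equation}
Hence $w_+\le w^\star$. The function $z$ is increasing and $1$-Lipschitz on $]w_+,\infty[$. We extend it to $w_+$ by continuity, and put $z_+=z(w_+)$. By~\eqref{white}, $z(w^\star)\le2$ and $z(2)\le4$. For $w>w_+$, let
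\[
\pi(w)=wz'(w)^2/z(w)\in\,]0,1].
\]

An event holds \emph{with overwhelming probability} (w.o.p.) if, for some $c>0$, its probability is eventually at least $1-e^{-cN}$. We write $Y=o_*(1)$ if $|Y|\le\kappa$ w.o.p.\ for every fixed $\kappa>0$. The letter $C$ denotes constants that do not change along the sequence. Scalars are identified with multiples of the identity, and $n_+(B)$ is the number of positive eigenvalues of a symmetric matrix $B$. For a $d\times T$ matrix $Y$, let
\[
\mathcal D(Y)=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}.
\]

Let $\M_k$ be the truncation of the singular value decomposition of $\M$ at rank $k$. Let $U$ and $V$ be its column and row spaces, with orthogonal projectors $P_U$ and $P_V$. Put
\[
\M'=P_U\X P_V=\M_k+P_U\e P_V\qquad\text{and}\qquad\e'=\X-\M'.
\]
Then $P_U\e'P_V=0$. We apply Assumption~\ref{conc} to the linear forms $u^*\e v$, with $u$ and $v$ in $1/4$-nets of the unit spheres of $U$ and $V$. These nets can be taken of cardinality at most $9^k=e^{o(N)}$, so
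\begin{equation}\label{prime}
\|\M'-\M_k\|_\op=o_*(1)\qquad\text{and}\qquad\|\e'-\e\|_\op=o_*(1).
\end{equation}

\subsection{Some lemmas}

The first two lemmas concern the noise alone. Of the normalization above, their proofs use only $\|\Sigma\|_\op\le1$ and $d\vee\tr\Sigma\le N$. The first one adapts the barrier method of~\cite{BSS,SV}, with the regularity shifts of~\cite{CT}, to a general covariance.

\begin{lemma}\label{norm}
If $w>\limsup\|\Gamma\|_\op$, then $\|\e\|_\op^2\le z(w)+o_*(1)$.
\end{lemma}

\begin{proof}
We work on the range of $\Sigma$. Let $y_i=\Sigma^{-1/2}\xi_i$, so that $\E(y_iy_i^*)=\mathbf I/N$. Let $z_N$ be defined as $z(w)$ with $\mu_N$ in place of $\mu$; then $z_N\to z(w)$. Put
\[
B=z_N\left(\Sigma^{-1}-\frac d{Nw}\right)\succ0\qquad\text{and}\qquad m=\frac{\tr B^{-1}}N=1-\frac w{z_N}.
\]
Fix $\kappa>0$ and let $\theta=(1-m)^{-1}+\kappa$. We construct $0\le t_0\le\dots\le t_d$ such that $H_i=(B+t_i-\sum_{j\le i}y_jy_j^*)^{-1}$ satisfies
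\[
H_i\succ0,\qquad\tr H_i\le Nm,\qquad\tr H_i^2\le N^{3/2}.
\]
The last condition is enforced, at the start and after each step, by increasing the shift $t_i$ by the least amount necessary. During such an increase, the trace decreases at speed at least $N^{3/2}$. The steps below do not increase the trace, so these amounts add up to at most $N^{-1/2}$.

At step $i$, write $H=H_{i-1}$ and $y=y_i$, and note that $\|H\|_\op\le N^{3/4}$. We apply Assumption~\ref{conc}, conditionally on the past, to $\|H^{1/2}y\|$ and $\|Hy\|$. With probability at least $1-4\exp(-N^{1/8}/K^2)$,
\[
y^*Hy\le(\sqrt m+N^{-1/16})^2\qquad\text{and}\qquad y^*H^2y\le4N^{-7/8}\tr H^2.
\]
If this fails, we stop; the probability of ever stopping tends to $0$. Otherwise, by the Sherman--Morrison formula, $H'=(H^{-1}-yy^*)^{-1}$ satisfies $H'\succeq H$ and
\[
\tr H'-\tr H=\frac{y^*H^2y}{1-y^*Hy}\le\frac{y^*H^2y}{1-m-o(1)}.
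\]
Now increase the shift by $\Delta_i=\theta\,y^*H^2y/\tr H^2\le4\theta N^{-7/8}$. Since $h\mapsto h^2/(1+\Delta_ih)$ is increasing, this lowers the trace by
\[
\Delta_i\tr\big(H'^2(1+\Delta_iH')^{-1}\big)\ge\frac{\Delta_i\tr H^2}{1+\Delta_iN^{3/4}}=(\theta-o(1))\,y^*H^2y.
\]
For large $N$ this compensates the increase, and the step is complete.

Set $\Delta_i=0$ once we have stopped. Then $\E\Delta_i\le\theta/N$. By Markov's inequality, with probability bounded away from $0$, we never stop and $t_d\le\theta d/N+2\kappa$. On this event $\sum_iy_iy_i^*\preceq z_N\Sigma^{-1}+3\kappa$, so $\|\e\|_\op^2\le z_N+3\kappa$. Finally, $\|\e\|_\op$ is a convex and $N^{-1/2}$-Lipschitz function of $Z$, so it equals its mean up to $o_*(1)$. As $\kappa$ is arbitrary, the lemma follows.
\end{proof}

The next lemma is a deterministic equivalent of the usual kind; see~\cite{LC} for the approach by concentration. Put
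\[
\mathcal R_0(w,\Gamma)=\diag\left(\frac sw\mathbf I_d,\ \frac ws(w-\Gamma)^{-1}\right),\qquad\text{where }s=\sqrt{z(w)}.
\]

\begin{lemma}\label{resolvent}
Let $w>w_+\vee\limsup\|\Gamma\|_\op$, and let $\Pi$ be a deterministic orthogonal projector of rank $o(N)$. Then
\[
\big\|\Pi\big((s-\mathcal D(\e))^{-1}-\mathcal R_0(w,\Gamma)\big)\Pi\big\|_\op=o_*(1)
\quad\text{and}\quad
\frac1d\tr(z(w)-\e\e^*)^{-1}=\frac1w+o_*(1).
\]
\end{lemma}

\begin{proof}
Choose $w_1$ strictly between $w_+\vee\limsup\|\Gamma\|_\op$ and $w$. By Lemma~\ref{norm}, the event $\Omega=\{\|\e\|_\op^2\le z(w_1)\}$ holds w.o.p. Let $\Omega_i\supset\Omega$ be the same event with row $i$ deleted. All the estimates below are uniform for $x$ in a compact interval $[z(w),x_0]$.

For a unit vector $y$, we have on $\Omega$
\[
y^*(\sqrt x-\mathcal D(\e))^{-1}y=\sup_{\|h\|\le C}\{2\langle y,h\rangle-h^*(\sqrt x-\mathcal D(\e))h\}.
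\]
The right-hand side is a convex Lipschitz function of $\e$. So the left-hand side, multiplied by $\mathbf 1_\Omega$, differs from its mean by $o_*(1)$, and by $O(N^{-1/2})$ in $L^4$, uniformly in $y$. We take a union bound over a net of the unit sphere of the range of $\Pi$, and over the first $d$ coordinate vectors. It then suffices to prove that the mean of $(s-\mathcal D(\e))^{-1}\mathbf 1_\Omega$ is $\mathcal R_0(w,\Gamma)+o(1)$ in operator norm.

Put $G=(x-\e^*\e)^{-1}\mathbf 1_\Omega$ and $G_i=(x-\sum_{j\ne i}\xi_j\xi_j^*)^{-1}\mathbf 1_{\Omega_i}$. On $\Omega$,
\begin{equation}\label{blocks}
(\sqrt x-\mathcal D(\e))^{-1}=\begin{pmatrix}(1+\e G\e^*)/\sqrt x&\e G\\G\e^*&\sqrt x\,G\end{pmatrix}.
\end{equation}
Let $m=\E\tr(\Sigma G)/N$. In the list
\[
\xi_i^*G_i\xi_i,\qquad\tr(\Sigma G_i)/N,\qquad\tr(\Sigma G)/N,\qquad m,
\]
consecutive terms differ by $O(N^{-1/2})$ in $L^4$. For the first pair, apply Assumption~\ref{conc} to $\|G_i^{1/2}\xi_i\|$ given the other rows. For the second, $G-G_i$ is bounded and has rank at most one on $\Omega$. For the third, use the previous paragraph and $\tr\Sigma\le N$.

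On $\Omega$, we have $G\xi_i=\chi_iG_i\xi_i$, where
\[
\chi_i=(1-\xi_i^*G_i\xi_i)^{-1}=1+\xi_i^*G\xi_i\in[1,C].
\]
It follows that $\chi=(1-m)^{-1}$ belongs to $[1,2C]$ for large $N$, and that $(\chi_i-\chi)\mathbf 1_\Omega=O(N^{-1/2})$ in $L^4$. Thus, if $v$ is a bounded vector depending only on the rows other than $i$,
\begin{equation}\label{loo}
\xi_i^*Gv=\chi\,\xi_i^*G_iv+O(1/N)\quad\text{in }L^2,\qquad\text{and so}\qquad\E(\xi_i^*Gv)=O(1/N).
\end{equation}
Let $u$ be a unit vector with coordinates $u(i)$. By~\eqref{loo}, $\E(u^*\e Gv)=O(N^{-1/2})$ for every deterministic unit vector $v$. Taking $v=\mathbf 1_{\Omega_i}\sum_{j\ne i}u(j)\xi_j$ in~\eqref{loo} gives
\[
\E(u^*\e G\e^*u)=\sum_iu(i)^2\,\E(\xi_i^*G\xi_i)+O(N^{-1/2})=\chi-1+O(N^{-1/2}).
\]
Next, $G-G_i=\chi_iG_i\xi_i\xi_i^*G_i$ on $\Omega$, so $\|\E G-\E G_i\|_\op=O(1/N)$. Inserting~\eqref{loo} in the identity $xG=\mathbf 1_\Omega+\sum_i\xi_i\xi_i^*G$, we obtain
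\[
(x-\chi\Gamma)\,\E G=\mathbf I+O(N^{-1/2})\quad\text{in operator norm}.
\]

In view of~\eqref{blocks}, it remains to show that $\bar w(x)=x/\chi=x(1-m)$ tends to $w$ when $x=z(w)$. Whenever $\bar w(x)\ge w_1$, the last display and the definition of $m$ give $x=z(\bar w(x))+o(1)$. Since $z(w_1)<z(w)$, the continuous function $\bar w$ does not take the value $w_1$ on $[z(w),x_0]$ for large $N$. Also $\bar w(x_0)>w_1$ if $x_0$ is large, because $m\le1/(x-z(w_1))$. Hence $\bar w>w_1$ on the whole interval, and $\bar w(z(w))\to w$.
\end{proof}

We can now locate the large singular values. Formulas of this type are classical at fixed rank~\cite{BS,BN}. Here we need an absolute error that is uniform in the size of the signal, and $\Gamma$ may have large eigenvalues of its own.

\begin{lemma}\label{location}
Let $w_a(\A)$ be the $a$-th largest eigenvalue of $\A^*\A+\Gamma$. Then
\[
\sup_{\A=P_U\A P_V}\ \max_{a\le d\wedge T}\big|s_a(\A+\e')^2\vee z_+-z(w_a(\A)\vee w_+)\big|=o_*(1).
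\]
\end{lemma}

\begin{proof}
Fix $w_+<g<w_0<2$, and then a small $\kappa>0$. Consider $w\ge w_0$ and $s=\sqrt{z(w)}$. If $w\ge2$, let $D=\mathbf I$. If $w<2$, let $D$ be the image of $\Gamma$ by $\gamma\mapsto(1\wedge g/\gamma)^{1/2}$, so that $\|D\Gamma D\|_\op\le g$. In both cases $D^{-1}$ is bounded. Moreover, $\rk(\mathbf I-D)\le d\mu_N([g,\infty[)/g=o(d)$, and $\e D$ has the same limit measure $\mu$ as $\e$. So Lemmas~\ref{norm} and~\ref{resolvent} apply to $\e D$.

Let $\Pi$ be the projector on $U\oplus(V+\operatorname{range}(\mathbf I-D))$. Write $\mathcal E=\mathcal D(\e'D)$, $\mathcal R=(s-\mathcal E)^{-1}$ and $\mathcal R_0=\mathcal R_0(w,D\Gamma D)$. By Lemma~\ref{norm} and~\eqref{prime}, $s-\|\mathcal E\|_\op$ is bounded below by a positive constant w.o.p. We claim that, w.o.p.,
\begin{equation}\label{uniform}
s^3\|\Pi(\mathcal R-\mathcal R_0)\Pi\|_\op\le\kappa\qquad\text{for all }w\ge w_0.
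\end{equation}
For fixed $w$, the left-hand side is $o_*(1)$ by Lemma~\ref{resolvent} and~\eqref{prime}. It is equicontinuous on $[w_0,2[$. For $w\ge2$ we have $\Pi\mathcal E\Pi=0$, so that
\begin{align*}
s^3\Pi(\mathcal R-1/s)\Pi&=\Pi\mathcal E^2(1-\mathcal E/s)^{-1}\Pi,\\
s^3(\mathcal R_0-1/s)&=z(w)\diag\big((z(w)/w-1)\mathbf I_d,\ \Gamma(w-\Gamma)^{-1}\big).
\end{align*}
Both expressions are equicontinuous on the compactified interval $[2,\infty]$. A finite grid of values of $w$ therefore gives~\eqref{uniform}. Since $\mathcal R_0\succeq1/s$, we deduce that
\begin{equation}\label{sandwich}
c_-\Pi\mathcal R_0\Pi\preceq\Pi\mathcal R\Pi\preceq c_+\Pi\mathcal R_0\Pi,\qquad\text{where }c_\pm=1\pm\kappa/z(w).
\end{equation}

The number of singular values of $\A+\e'$ above $s$ is $n_+(\mathcal D(\A+\e')-s)$. By congruence with $\diag(\mathbf I_d,D)$, it equals $n_+(\mathcal B-\mathcal R^{-1})$, where
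\[
\mathcal B=\begin{pmatrix}0&\A D\\D\A^*&s(\mathbf I-D^2)\end{pmatrix}=\Pi\mathcal B\Pi.
\]
By a Schur complement, this is also $n_+(\mathcal B-(\Pi\mathcal R\Pi)^{-1})$, computed on the range of $\Pi$. That number is nondecreasing in $\Pi\mathcal R\Pi$. By~\eqref{sandwich}, it lies between the two numbers $n_+(c_\pm\mathcal B-\mathcal R_0^{-1})$.

The upper left block of $c_\pm\mathcal B-\mathcal R_0^{-1}$ is $-w/s$, and its Schur complement is
\[
\frac swD\big[c_\pm^2\A^*\A+\Gamma-w+(c_\pm-1)w(D^{-2}-\mathbf I)\big]D.
\]
We have $|c_\pm-1|w\le\kappa$. So the bracket, divided by $c_\pm^2$, is within $C\kappa$ of $\A^*\A+\Gamma-w$ in operator norm, where $C$ depends only on $g$ and $w_0$. Thus, for all $w\ge w_0$ and all $\A$,
\[
\#\{a:w_a(\A)>w+C\kappa\}\le\#\{a:s_a(\A+\e')^2>z(w)\}\le\#\{a:w_a(\A)>w-C\kappa\}.
\]
As $z$ is increasing and $1$-Lipschitz, the supremum in the statement is at most $w_0-w_++2C\kappa$ w.o.p. This can be made arbitrarily small.
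\end{proof}

The next lemma describes the discarded singular values. The argument for the edge is that of Silverstein and Choi~\cite{SC}.

\begin{lemma}\label{bulk}
There is a probability measure $F$ on $\mathbb R_+$ with $\max\operatorname{supp}F=z_+$ and
\[
\int\frac{F(dy)}{z(w)-y}=\frac1w\qquad\text{for all }w>w_+.
\]
Its L\'evy distance to the empirical distribution of $x_{k+1},\dots,x_d$ is $o_*(1)$.
\end{lemma}

\begin{proof}
W.o.p., the spectrum of $\e\e^*$ lies in $[0,4]$. By Lemma~\ref{resolvent} and compactness, its empirical distribution is within $o_*(1)$ of the unique $F$ that satisfies the identity for $w\ge2$. By~\eqref{prime}, $\X-\e$ is a matrix of rank at most $k=o(d)$ plus a matrix of operator norm $o_*(1)$. So Weyl's inequalities give the last assertion.

Let $z_F=\max\operatorname{supp}F$ and $f_F(x)=\int(x-y)^{-1}F(dy)$. By analyticity, $1/f_F$ is the inverse function of $z$ on $]z_F\vee z_+,\infty[$. By the inversion formula, the Stieltjes transform of a nonzero positive measure cannot be continued analytically across the right end of its support. Hence $z_F\le z_+$.

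Suppose that $z_F<z_+$. Then $1/f_F$ is analytic and positive near $z_+$, with positive derivative. So $w_+>0$, and $z$ continues analytically across $w_+$ with $z'(w_+)>0$. By the definition of $w_+$, this forces $w_+=\bar\gamma$. But $z(w)/w-1$ is the Stieltjes transform of $\mu$, which cannot be continued across $\bar\gamma>0$. Thus $z_F=z_+$.
\end{proof}

Put $S=\M'^*\M'$. Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of $S+\Gamma$, with orthonormal eigenvectors $e_a$, and let $b_a=e_a^*Se_a$. Then
\begin{equation}\label{brange}
0\le w_a-b_a\le w_a\wedge(d/N).
\end{equation}
The loss of a shrinker can be expressed with these numbers. We obtain it by differentiating with respect to the noise level, which requires no gap between singular values.

\begin{lemma}\label{loss}
Consider a sequence of outcomes along which the supremum of Lemma~\ref{location} tends to $0$, $\|\e'\|_\op\le3$ and $x_{k+1}\to x_*\ge z_+$. Let $\eta$ be a continuous function that vanishes on $[0,x_*]$ and satisfies $\eta(x)-\sqrt x\to0$ at infinity. Then, with $\eta_a=\eta(z(w_a))$,
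\[
\Big\|\sum_{a\le k}\eta(x_a)u_av_a^*-\M'\Big\|_F^2=\tr S+\sum_{a\le k:\,w_a>w_+}\left(\eta_a^2-2\eta_ab_a\frac{z'(w_a)}{\sqrt{z(w_a)}}\right)+o(k).
\]
\end{lemma}

\begin{proof}
The matrix on the left has rank at most $2k$ and bounded operator norm. By~\eqref{white} and~\eqref{brange}, $0\le z(w_a)-b_az'(w_a)\le z(w_a)\wedge C$, so $\eta_a-b_az'(w_a)/\sqrt{z(w_a)}$ is bounded. Thus a uniform change of $\eta$ by $\kappa\le1$ changes both sides by $O(\kappa k)$. We may therefore assume that $\eta(x)=\rho(x)\sqrt x$, where $\rho$ is smooth, vanishes on a neighbourhood of $[0,x_*]$ and equals $1$ near infinity.

Let $\Psi(x)=\frac12\int_0^x\rho$. For $t$ in a small fixed neighbourhood of $1$, put
\[
\phi(t)=\sum_a\Psi(s_a(\M'+t\e')^2)\qquad\text{and}\qquad\psi(t)=\tr H(S+t^2\Gamma,t),
\]
where $H(w,t)=\Psi\big(t^2z((w/t^2)\vee w_+)\big)$. Both $x_{k+1}$ and $z(w_{k+1}\vee w_+)$ tend to $x_*$, so only the first $k$ terms contribute to $\phi$ and to $\psi$. Lemma~\ref{location} with $\A=\M'/t$ gives $\phi-\psi=o(k)$, uniformly in $t$.

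We claim that $\phi'$ and $\psi'$ are $Ck$-Lipschitz. Let $B$ and $B'$ be symmetric matrices, and let $h$ be an $L$-Lipschitz function such that $h(B)$ and $h(B')$ have rank at most $j$. Express $h(B)-h(B')$ with an eigenbasis of $B$ on the left and one of $B'$ on the right. Each entry is the corresponding entry of $B-B'$ times a divided difference of $h$, and it vanishes outside the union of $j$ rows and $j$ columns. So $h(B)-h(B')$ has Frobenius norm at most $L\sqrt{2j}\|B-B'\|_\op$, and nuclear norm at most $2jL\|B-B'\|_\op$. Now, with $\eta$ extended as an odd function,
\begin{align*}
\phi'(t)&=\tfrac12\tr\big[\mathcal D(\e')\,\eta(\mathcal D(\M'+t\e'))\big],\\
\psi'(t)&=\tr\partial_tH(S+t^2\Gamma,t)+2t\tr\big[\Gamma\,\partial_wH(S+t^2\Gamma,t)\big].
\end{align*}
The function $\eta$ is Lipschitz. The first and second derivatives of $H$ are bounded, because $z(w)-w$ is analytic in $1/w$ near infinity. The claim follows.

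Comparing difference quotients gives $|\phi'(1)-\psi'(1)|\le C\kappa k+o(k)/\kappa$ for every small $\kappa>0$. Hence $\phi'(1)=\psi'(1)+o(k)$. With $Y=\sum_{a\le k}\eta(x_a)u_av_a^*$, this reads
\[
\langle Y,\e'\rangle_F=\sum_{a\le k:\,w_a>w_+}\rho(z(w_a))\big(z(w_a)-b_az'(w_a)\big)+o(k).
\]
On the other hand,
\[
\|Y-\M'\|_F^2=\tr S+\sum_{a\le k}x_a\big(\rho(x_a)^2-2\rho(x_a)\big)+2\langle Y,\e'\rangle_F.
\]
The function $x\mapsto x(\rho(x)^2-2\rho(x))$ is Lipschitz and vanishes on $[0,z_+]$. So we may replace $x_a$ by $z(w_a\vee w_+)$ at a total cost of $o(k)$, which gives the result.
\end{proof}

The last lemma is the inequality behind the choice of $\widehat\eta$.

\begin{lemma}\label{scalar}
Let $w_+\le\omega\le w^\star$, $0\le\nu\le p\wedge\omega$ and $w>\omega$. With $\pi=\pi(w)$, put
\[
\mathcal L_w(\alpha)=w\left(1-2\alpha+\frac{\alpha^2}\pi\right)+p\left(2\alpha-1+\frac\nu w\right)_+.
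\]
Then $\mathcal L_w\big(\pi\wedge(1-\omega/w)\big)\le\m(p,q)$.
\end{lemma}

\begin{proof}
Write $\bar\alpha=1-\omega/w$, $\alpha_0=\pi\wedge\bar\alpha$ and $J(\alpha)=w(1-2\alpha+\alpha^2/\pi)$. Since $\alpha_0\le\pi$,
\[
J(\alpha_0)\le w(1-\alpha_0)=\max\{w(1-\pi);\omega\}.
\]
This is at most $\m(p,q)$. Indeed, $w^\star\le\m(p,q)$ by Proposition~\ref{propm}, and for $w>w^\star$ we apply~\eqref{white} and~\eqref{defm} with $\ell=w-p$.

It remains to bound $J(\alpha)+p(2\alpha-1+\nu/w)$ at $\alpha=\alpha_0$. This function increases on $[\pi,\infty[$, so it is enough to bound it at $\alpha=\bar\alpha$.

We first compare $\mu$ with a point mass. Let $y\in[0,p]$ solve $y+\sqrt{yq}=\omega$. Put $\zeta=\sqrt{yq}$ and $\ell=w-y>\zeta$. We claim that
\begin{equation}\label{jensen}
\int\frac{\mu(d\gamma)}{w-\gamma}\le\frac q\ell\qquad\text{and}\qquad\int\frac{\gamma\,\mu(d\gamma)}{(w-\gamma)^2}\le\frac{\zeta^2}{\ell^2}.
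\end{equation}
This is clear if $q=0$ or $\omega=0$. Otherwise, let $h(\gamma)=\gamma/(\omega-\gamma)^2$. Since $\omega\ge w_+$, monotone convergence gives $\int h\,d\mu\le1=qh(y)$. The derivatives of the two integrands in~\eqref{jensen}, divided by $h'(\gamma)$, are
\[
\frac{\omega-\gamma}{\omega+\gamma}\left(\frac{\omega-\gamma}{w-\gamma}\right)^2\qquad\text{and}\qquad\frac{w+\gamma}{\omega+\gamma}\left(\frac{\omega-\gamma}{w-\gamma}\right)^3.
\]
Both are positive and decreasing on $[0,\omega[$. So the integrands are increasing concave functions of $h(\gamma)$, and Jensen's inequality for $\mu/q$ proves~\eqref{jensen}.

It follows that $\pi\ge(1-\zeta^2/\ell^2)^2/(1+q/\ell)$. Using $w=\ell+y$ and $\bar\alpha=(\ell-\zeta)/w$, we get
\begin{align*}
J(\bar\alpha)+y\left(2\bar\alpha-1+\frac yw\right)&=y+\frac1w\left(\ell(2\zeta-\ell)+\frac{(\ell-\zeta)^2}\pi\right)\\
&\le y+\frac{q\ell^3+3\zeta^2\ell^2+2\zeta^3\ell}{\ell^3+(2\zeta+y)\ell^2+(\zeta^2+2y\zeta)\ell+y\zeta^2}\le y+(q\vee\zeta).
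\end{align*}
The last inequality holds coefficient by coefficient, because $qy=\zeta^2$. Finally, since $\nu\le p$ and $\nu+y\le2\omega$,
\[
p\left(2\bar\alpha-1+\frac\nu w\right)-y\left(2\bar\alpha-1+\frac yw\right)\le(p-y)\left(1-\frac{2\omega-\nu-y}w\right)\le p-y.
\]
The sum of the two bounds is $p+(q\vee\zeta)\le p+(q\vee\sqrt{pq})\le\m(p,q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Suppose that the theorem fails for some $\delta$ and $K$. Taking $\mathfrak c=1/n$ for $n=1,2,\dots$ and extracting a subsequence, we obtain a sequence of models as above, in which the oracle inequality fails with probability at least $e^{-o(N)}$. This failure event eventually meets any event that holds w.o.p. By a diagonal argument, we can choose outcomes in it along which $\|\e'\|_\op\le3$ and the $o_*(1)$ terms of~\eqref{prime} and of Lemmas~\ref{location} and~\ref{bulk} tend to $0$. The rest of the proof is deterministic.

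\medskip\noindent\emph{Step 1: the limit of the shrinker.} Since $\rk\M'\le k$, we have $x_{k+1}\le9$ and $w_{k+1}\le d/N$. So we may assume that $x_{k+1}\to x_*$ and $w_{k+1}\to\nu\le p$. Lemma~\ref{bulk} gives $x_*\ge z_+$, and then Lemma~\ref{location} gives $x_*=z(\nu\vee w_+)\le z(w^\star)\le2$. Define $\omega\ge\nu\vee w_+$ by $z(\omega)=(1+\delta^2)x_*$. If $\omega=w^\star+h$ with $h>0$, then integrating~\eqref{white} yields
\[
2\delta^2\ge z(\omega)-z(w^\star)\ge\frac{h^2}{\sqrt{pq}+h}\ge\frac{h^2}{1/2+h}.
\]
Hence, in all cases,
\begin{equation}\label{omega}
\omega\le w^\star+3\delta.
\end{equation}
Let $\eta$ vanish on $[0,z(\omega)]$, and for $w>\omega$ put
\[
\eta(z(w))=\alpha(w)\sqrt{w/\pi(w)},\qquad\text{where }\alpha(w)=\pi(w)\wedge(1-\omega/w).
\]
We check that $\widehat\eta\to\eta$ uniformly on $\mathbb R_+$. The ratio $f(x)/|f'(x)|$ is a weighted mean of the numbers $x-x_j$, $j>k$. Moreover, $(1/f)'\ge1$ by Jensen's inequality. Therefore $(x-\bar x)_+/\sqrt x\le\widehat\eta(x)\le\sqrt x$, that is,
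\begin{equation}\label{close}
0\le\sqrt x-\widehat\eta(x)\le\sqrt x\wedge(\bar x/\sqrt x)\le\sqrt{\bar x}.
\end{equation}
If $x_*=0$, then $F$ is concentrated at $0$, $z(w)=w$ and $\eta(x)=\sqrt x$, so~\eqref{close} is enough. If $x_*>0$, Lemma~\ref{bulk} shows that $f$ and $f'$ converge locally uniformly on $]x_*,\infty[$, an interval which contains $\lim\bar x=z(\omega)$. The limits satisfy $1/f(z(w))\to w$ and $\vartheta(z(w))\to\sqrt{w\pi(w)}$. This gives uniform convergence on compact sets, and~\eqref{close} extends it to $\mathbb R_+$. It also shows that $\eta$ satisfies the conditions of Lemma~\ref{loss}. Hence
\begin{equation}\label{expansion}
\|\widehat\M-\M'\|_F^2=\tr S+\sum_{a\le k:\,w_a>\omega}\left(\frac{w_a\alpha(w_a)^2}{\pi(w_a)}-2\alpha(w_a)b_a\right)+o(k).
\end{equation}

\noindent\emph{Step 2: the rank constraint.} On the range of $S+\Gamma$, the matrix $(S+\Gamma)^{-1/2}S(S+\Gamma)^{-1/2}$ has rank at most $k$ and operator norm at most $1$. So $\sum_{a:\,w_a>0}b_a/w_a\le k$. Bounding $\sum_{a>k}b_a$ by $w_{k+1}\sum_{a>k}b_a/w_a$, we get, with the convention $0/0=0$,
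\[
\tr S\le\sum_{a\le k}\left(b_a+(w_a-b_a)\frac{w_{k+1}}{w_a}\right).
\]
Insert this in~\eqref{expansion} and consider the total contribution of an index $a\le k$. If $w_a\le\omega$, it is at most $w_a$, and so at most $\m(p,q)+3\delta$ by~\eqref{omega}. If $w_a>\omega$, it equals
\[
w_a\left(1-2\alpha+\frac{\alpha^2}{\pi(w_a)}\right)+(w_a-b_a)\left(2\alpha-1+\frac{w_{k+1}}{w_a}\right),\qquad\text{with }\alpha=\alpha(w_a).
\]
By~\eqref{brange}, this is at most $\mathcal L_{w_a}(\alpha)+o(1)$, uniformly in $a$. Let $\omega'=\omega\wedge w^\star$ and $\alpha'=\pi(w_a)\wedge(1-\omega'/w_a)$. By~\eqref{omega}, $0\le\alpha'-\alpha\le3\delta/w_a$. Lemma~\ref{scalar}, applied with $\omega'$, gives
\[
\mathcal L_{w_a}(\alpha)\le\mathcal L_{w_a}(\alpha')+2w_a(\alpha'-\alpha)\le\m(p,q)+6\delta.
\]
Consequently, $\|\widehat\M-\M'\|_F^2\le k(\m(p,q)+6\delta+o(1))$.

\medskip\noindent\emph{Step 3: conclusion.} By~\eqref{prime}, $\|\M'-\M_k\|_F=o(\sqrt k)$, so the same bound holds for $\|\widehat\M-\M_k\|_F^2$. Moreover,
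\[
|\langle\widehat\M-\M_k,\M-\M_k\rangle_F|\le\sqrt{2k}\,\|\widehat\M-\M_k\|_F\,s_{k+1}(\M)=o(k).
\]
Therefore
\[
\|\widehat\M-\M\|_F^2-\|\M_k-\M\|_F^2\le k(\m(p,q)+6\delta+o(1)).
\]
On the failure event, the left-hand side exceeds $(1+7\delta)k\,\m(d/N,1-d/N)$. Since $\m$ is continuous and $\m(p,q)\ge1$, this is a contradiction.\qed

\subsection{Proof of Proposition~\ref{propm}}

Let $g(\ell)$ be the expression under the supremum in~\eqref{defm}. Homogeneity and monotonicity can be read from the formula. For $\ell\le\kappa$, we have $g(\ell)\le p+\kappa$. For $\ell\in[\kappa,\infty]$, $g$ is jointly continuous in $(p,q,\ell)$, with $g(\infty)=q$. So $\m$ is a uniform limit of continuous functions.

The choice $\ell=\sqrt{pq}$ gives (1). For $p=q=1$ and $\ell\ge1$, we have $g(\ell)=1+2/\ell-1/\ell^3$. This is maximal at $\ell=\sqrt{3/2}$, which gives (3).

In (2), the cases $p=0$ and $q=0$ are immediate, so let $p=1$ and $q\ge4/3$. The inequality $g(\ell)\le1+q$ is clear for $\ell\le\sqrt q$. For $y=\ell^2-q>0$, it is equivalent to
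\[
y^2-q(2-q)\ell y+q^2(q-1)\ell\ge0.
\]
This can fail only if $q<2$ and $y<q(2-q)\ell\le\ell$, which forces $\ell<2$. But then the discriminant $q^2\ell\,((2-q)^2\ell-4(q-1))$ is negative.\qed

\subsection{Proofs of Proposition~\ref{crude} and Corollary~\ref{general}}

Here we use the original scale. If $\rk\M\le k$, then $x_{k+1}\le\|\e\|_\op^2$. Inequality~\eqref{close} holds for any data, and gives $\|\widehat\M-\X\|_\op\le\sqrt2\|\e\|_\op$. Thus
\[
\|\widehat\M-\M\|_F^2\le2k(1+\sqrt2)^2\|\e\|_\op^2\le12k\|\e\|_\op^2.
\]
Under Assumption~\ref{subg}, Theorem 9 of~\cite{KL} states that, for $t\ge1$ and with probability at least $1-e^{-t}$,
\[
\|\e^*\e/d-\Sigma\|_\op\le C_K\|\Sigma\|_\op(\sqrt h\vee h),\qquad\text{where }h=(\mathbf r(\Sigma)\vee t)/d.
\]
Proposition~\ref{crude} follows.

For the corollary, Pythagoras' theorem gives
\[
\|\widehat\M_\La-\M\|_F^2=\min_\A\|\A\La-\M\|_F^2+\|\mathcal H(\X\Q^*)-\M\Q^*\|_F^2.
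\]
The matrix $\M\Q^*$ has rank at most $k$, and the rows of $\e\Q^*$ have covariance $\Sigma_\La$. If $\Sigma_\La=0$, the last term vanishes. Otherwise, the whitened version of $\e\Q^*$ is $ZO$, where $O=\Sigma^{1/2}\Q^*\Sigma_\La^{-1/2}$ and $O^*O$ is a projector. So Assumption~\ref{conc} holds with the same $K$, and Theorem~\ref{main} applies. The last assertion follows from Proposition~\ref{propm}.\qed

\subsection{Proof of Theorem~\ref{minimax}}

We may take $\sigma=1$. For the upper bound in (1), we use Theorem~\ref{main} and the monotonicity of $\m$. The exceptional event has probability at most $e^{-\mathfrak cd}$. By Proposition~\ref{crude} and the Cauchy--Schwarz inequality, it contributes $o(k(d+r))$ to the risk. It remains to let $\delta\to0$.

For the lower bound, we may assume that $T=r$, by setting the other columns to zero, and that $d/(d+r)\to p=1-q$. If $p\in\{0,1\}$, then $\m(d,r)\sim d\vee r$. In this case, take white noise and let $\M$ be supported on $k$ fixed rows or $k$ fixed columns. This is a Gaussian location model with minimax risk $k(d\vee r)$. From now on, $0<p<1$, and we divide all matrices by $\sqrt N$, where $N=d+r-k$.

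\medskip\noindent\emph{Step 1: the priors.} Fix $\ell>\sqrt{pq}$, $w=p+\ell$ and $\theta\in[\ell,w]$. Let $P$ be a uniformly distributed orthogonal projector of rank $k$ in $\mathbb R^r$. Given $P$, let the rows of $\M$ be i.i.d.\ $\mathcal N(0,\frac\theta{pN}P)$, independent of the noise, and let
\[
\Sigma=\mathbf I-\frac{\theta-\ell}pP.
\]
This is a prior on $\mathcal P$, and $\Sigma$ is invertible when $\theta<w$. Given $P$, the rows of $\X$ are i.i.d.\ $\mathcal N(0,(\mathbf I+\ell P/p)/N)$, whatever the value of $\theta$. Moreover, $\E(\M|\X,P)=(\theta/w)\X P$. With $\bar P=\E(P|\X)$, the Bayes risk is therefore
\begin{equation}\label{bayes}
k\theta(1+o(1))-(\theta/w)^2\,\E\|\X\bar P\|_F^2.
\end{equation}
To bound $\E\|\X\bar P\|_F^2$, we may take $\theta=w$. Then $\M=\X P$, $\e'=\e$ and $\Gamma=(d/N)(\mathbf I-P)$. The measure $\mu$ is a mass $q$ at $p$, so~\eqref{white} holds with equality and $w_+=w^\star<w$.

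\medskip\noindent\emph{Step 2: the overlaps.} For fixed $k$, the leading overlaps are known from~\cite{P}. Since $k=o(d)$, we have $\|\M^*\M-wP\|_\op\to0$ in probability. Fix an integer $L\ge2$ and a small real number $h$. We apply Lemmas~\ref{location} and~\ref{bulk} to the signal $(1+h)\M$, conditionally on $(P,\M)$. This is legitimate because they hold along every deterministic sequence. Uniformly in $a$,
\[
s_a(\X+h\M)^2=\begin{cases}z((1+h)^2w)+o_{\mathbb P}(1)&\text{if }a\le k,\\z_++o_{\mathbb P}(1)&\text{if }k<a\le Lk.\end{cases}
\]
The derivative of $\sqrt{z((1+h)^2w)}$ at $h=0$ is $c=\sqrt{w\pi(w)}$. Put
\[
c_a=u_a^*\M v_a=\sqrt{x_a}\,v_a^*Pv_a\in[0,\sqrt{x_a}].
\]
Ky Fan's inequality gives $\sum_{a\le j}(\sqrt{x_a}+hc_a)\le\sum_{a\le j}s_a(\X+h\M)$. We use it with $j=k$ and $j=Lk$, for both signs of $h$, and let $h\to0$. This yields
\begin{equation}\label{overlap}
\sum_{a\le k}c_a=kc+o_{\mathbb P}(k)\qquad\text{and}\qquad\sum_{k<a\le Lk}c_a=o_{\mathbb P}(k).
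\end{equation}
In the same way, $\sqrt{x_a}+hc_a\le s_1(\X+h\M)$ gives $\max_{a\le k}c_a\le c+o_{\mathbb P}(1)$. Since $c_a^2\le x_1$ and $x_1$ is bounded in $L^2$, we conclude that
\[
\E\sum_{a\le Lk}c_a^2\le kc^2+o(k).
\]

\noindent\emph{Step 3: the Bayes risk.} Complete $(v_a)$ into an orthonormal basis of $\mathbb R^r$. The posterior density of $P$ is proportional to $\exp(\lambda\sum_ax_av_a^*Pv_a)$ for some $\lambda>0$. It is invariant under each reflection $v_a\mapsto-v_a$, so $\bar P$ is diagonal in this basis. Denote its diagonal entries by $\bar p_a$.

For $a<b$, exchanging $v_a$ and $v_b$ preserves the prior. Of two projectors related by this exchange, the one with $v_a^*Pv_a\ge v_b^*Pv_b$ has the larger posterior density. Hence $\bar p_a\ge\bar p_b$. As $\sum_a\bar p_a=k$, we get $\bar p_a\le k/a$. Since $\sqrt{x_a}\,\bar p_a=\E(c_a|\X)$,
\[
\E\|\X\bar P\|_F^2=\E\sum_ax_a\bar p_a^2\le\E\sum_{a\le Lk}c_a^2+\E(x_1)\sum_{a>Lk}\frac{k^2}{a^2}\le k\left(w\pi(w)+\frac CL+o(1)\right).
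\]
Let $L\to\infty$. By~\eqref{bayes}, the lower limit of the minimax risk divided by $k$ is at least
\[
\theta-\frac{\theta^2}w\pi(w),\qquad\text{where }\pi(w)=\frac{(1-pq/\ell^2)^2}{1+q/\ell}.
\]
For $\theta=w$, this is the expression under the supremum in~\eqref{defm}, and the values $\ell\le\sqrt{pq}$ do not increase that supremum. For $\theta=\ell\to\infty$, it tends to $p+q$. This proves (1).

\medskip\noindent\emph{Step 4: assertions (2) and (3).} Under the prior with $\theta=w$, the loss of least squares is, by~\eqref{overlap},
\[
\|\M\|_F^2+\sum_{a\le k}(x_a-2\sqrt{x_a}\,c_a)=k\big(w+z(w)-2wz'(w)\big)+o_{\mathbb P}(k).
\]
As $\ell$ decreases to $\sqrt{pq}$, the factor of $k$ tends to $2p+q+3\sqrt{pq}$. Fatou's lemma gives (3).

Finally, return to the original scale and suppose that $\widetilde\M$ contradicts (2). Let $\widehat\M$ be the estimator~\eqref{estimator} with $\delta=1$. Consider the estimator equal to $\widetilde\M$ if $\|\widetilde\M-\widehat\M\|_F^2\le16k\,\m(d,r)$, and to $\widehat\M$ otherwise. By Theorem~\ref{main}, it coincides with $\widetilde\M$ with probability tending to one, uniformly on $\mathcal P$. By Proposition~\ref{crude}, its loss divided by $k\,\m(d,r)$ is bounded in $L^2$. So its maximal risk is at most $(1-\kappa+o(1))k\,\m(d,r)$, which contradicts (1).\qed

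\end{document}
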